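# Preference-based racing with few comparisons: a sharp threshold at the gap 1 − √3/2

Claude

*Autonomous unpublished manuscript*

**Abstract** Preference-based racing selects the best of $K$ policies, in the sense of Copeland, by comparing independent rollouts under a partial order. We determine the worst-case expected number of comparisons this takes, up to logarithmic factors, when the order is unknown, comparisons are exact, and all winning probabilities differ from $1/2$ by at least a known constant $\Delta$. The answer jumps at $\Delta^*=1-\sqrt3/2\approx0.134$. For $\Delta\le\Delta^*$, every algorithm needs $\Omega(K^2)$ comparisons, even if rollouts are free. For every fixed $\Delta>\Delta^*$ and fixed confidence, $O(K\log^3K)$ comparisons recover all preferences between the policies, although a constant fraction of all triples may be cyclic. The constant in this upper bound has a tower-type dependence on $\Delta-\Delta^*$.

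**Keywords** Preference learning · Racing algorithms · Partial orders · Copeland selection · Lower bounds

## 1 Introduction

Preference-based reinforcement learning replaces numerical rewards by comparisons between histories. Some histories cannot be ranked against each other, as when one treatment leaves a smaller tumor and another is less toxic. The feedback is therefore naturally described by a partial order.

In Busa-Fekete et al. (2014), policies are selected from such feedback by a preference-based racing algorithm (PBR). PBR compares each rollout with the rollouts of many other policies. Thanks to this reuse, it needs only about $K\log K$ rollouts for $K$ policies whose winning probabilities are bounded away from $1/2$. Its number of *comparisons*, however, is at least quadratic. The authors point out that a comparison may require a simulator or a human expert, and they suggest predicting some of the answers from earlier ones.

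In this paper, we determine how much such prediction can save in the worst case. Histories are ordered transitively, so some answers do follow from others. Policies are not ordered transitively, so they cannot simply be sorted. We show that the gap decides which of these facts prevails. If the better policy of each pair is only known to have winning probability at least $(3-\sqrt3)/2\approx0.634$, then a constant fraction of all pairs must be examined. If this number is replaced by any larger constant, then examining $O(K\log^2K)$ pairs suffices. The upper bound serves to locate the threshold, and its constant is too large for practical use.

The next section describes the setting and states the result. Sect. 3 constructs the partial order behind the lower bound, and Sect. 4 presents and analyzes the algorithm. Related work is discussed in Sect. 5, and open questions in Sect. 6.

## 2 Racing with costly comparisons

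### 2.1 The racing setup

An *instance* consists of a measurable strict partial order $\succ$ on a standard Borel space $\Xi$, together with $K$ distributions on $\Xi$, called *options*. Let

$$u(x,y)=\mathbb I\{x\succ y\}-\mathbb I\{y\succ x\},\qquad U(a,b)=\mathbb E\,u(X,Y),$$

where $X\sim a$ and $Y\sim b$ are independent. As in Busa-Fekete et al. (2014), an undecided comparison counts as half a win, so the winning probability is $S(a,b)=(1+U(a,b))/2$. We write $a\gg b$ if $U(a,b)>0$. The *Copeland score* of $a$ is $\#\{b:a\gg b\}$. The racing task is to return $\kappa$ options with the largest sum of scores.

An algorithm can draw an independent *rollout* from any option, for which it receives only an identifier. It can also *compare* any two rollouts $x,y$ drawn so far, which reveals $u(x,y)$. It may be adaptive and randomized, and it knows neither the order nor the distributions.

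**Definition 1** An instance has *gap* $\Delta$, or *margin* $\gamma=2\Delta$, if $|S(a,b)-1/2|\ge\Delta$ for all distinct options $a,b$. Consider the algorithms that solve the racing task with probability at least $1-\delta$ on every instance with gap $\Delta$. The *comparison complexity* $Q_\Delta(K,\kappa,\delta)$ is the infimum, over these algorithms, of the worst-case expected number of comparisons on such instances.

### 2.2 The threshold

Let $\gamma^*=2-\sqrt3$ be the solution in $[0,1]$ of

$$(1-\gamma)^2=2\gamma, \tag{1}$$

and let $\Delta^*=\gamma^*/2$.

**Theorem 2** *Let $K\ge3$, $1\le\kappa<K$ and $0<\delta\le1/4$.*

*(i) If $0<\Delta\le\Delta^*$, then*
$$K(K-2)/16\ \le\ Q_\Delta(K,\kappa,\delta)\ \le\ O\big(K^2\Delta^{-2}\log(K/\delta)\big).$$

*(ii) If $\Delta^*<\Delta\le1/2$, then, for a constant $C_\Delta$ depending only on $\Delta$,*
$$K/8\ \le\ Q_\Delta(K,\kappa,\delta)\ \le\ C_\Delta\,K\log^2K\,\log(K/\delta).$$

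The lower bound in (i) is Theorem 5, and the upper bound in (ii) is Theorem 12. The other two bounds are routine. The upper bound in (i) follows by applying Hoeffding's inequality to every pair. For the lower bound in (ii), take $K$ totally ordered point masses. If $\kappa\le K/2$, moving any unselected option to the top changes the answer, and this goes unnoticed unless that option is compared. Each of at least $K/2$ options is thus compared with probability at least $1-2\delta$. The case $\kappa>K/2$ is symmetric.

Transitivity enters our upper bound through the inequality

$$u(x,y)+u(y,z)+u(z,x)\le1. \tag{2}$$

It holds because two terms equal to $1$ force the third to equal $-1$. Taking expectations shows that $\gg$ is transitive when $\Delta>1/6$. The threshold $\Delta^*$ lies strictly below $1/6$, in a range where cycles can be abundant.

**Example 3** Take five points forming two mutually incomparable chains, $y^+\succ x\succ z^-$ and $z^+\succ y^-$. Option $a$ always yields $x$. Option $b$ yields $y^+$ with probability $1/3$ and $y^-$ otherwise. Option $c$ yields $z^-$ with probability $1/3$ and $z^+$ otherwise. Then $U(b,a)=U(a,c)=U(c,b)=1/3$.

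Now replace every point by a chain of length $m$, and let the $i$-th copy of each option use the $i$-th elements. Two copies of one option have $|U|\ge5/9$. This gives $K=3m$ options with gap $1/6$ and $K^3/27$ cyclic triples.

## 3 A quadratic lower bound for small gaps

In Sect. 3.1, we construct instances in which quadratically many preferences can be reversed independently. In Sect. 3.2, we derive the lower bound.

### 3.1 An extremal partial order

In this section, $\gamma=\gamma^*$. There are two groups of options, $a_i$ and $b_j$, each indexed by a finite set of integers.

- Option $a_i$ yields $p_i,q_i,r_i$ with probabilities $1-2\gamma,\ \gamma,\ \gamma$.
- Option $b_j$ yields $v_j,w_j$ with probabilities $\gamma,\ 1-\gamma$.

These can be viewed as the policies of a Markov decision process with horizon one. For any set $\Gamma$ of pairs $(i,j)$, let $\succ$ consist of exactly the following relations:

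- **(O1)** $p_i\succ q_k$, $\ q_i\succ q_k$ and $q_i\succ r_k$ for $i>k$.
- **(O2)** $v_j\succ v_k$ and $v_j\succ w_k$ for $j>k$.
- **(O3)** $p_i\succ r_k$ and $v_j\succ r_k$ for all indices.
- **(O4)** $p_i\succ w_j$ if $(i,j)\in\Gamma$, and $w_j\succ r_i$ otherwise.

**Proposition 4** *For every $\Gamma$, this is a strict partial order, and $|U|=\gamma^*$ for all pairs of distinct options. Within each group, the larger index wins. Moreover, $a_i\gg b_j$ if and only if $(i,j)\in\Gamma$.*

*Proof* The relation is irreflexive. To check transitivity, let $x\succ y\succ z$. The points $p_i$ are maximal and the points $r_i$ are minimal, which leaves three cases.

- If $y=q_k$, then $x\in\{p_i,q_i\}$ and $z\in\{q_l,r_l\}$ with $i>k>l$. So $x\succ z$ by (O1) or (O3).
- If $y=v_k$, then $x=v_j$ with $j>k$. So $x\succ z$ by (O2) or (O3).
- If $y=w_k$, then $x$ is some $p_i$ or $v_j$, and $z$ is some $r_l$. So $x\succ z$ by (O3).

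For $i>k$, the contributions of $p_i\succ r_k$ and $p_k\succ r_i$ cancel. Hence

$$U(a_i,a_k)=(1-2\gamma)\gamma+\gamma^2+\gamma^2=\gamma .$$

For $j>k$, we have $U(b_j,b_k)=\gamma^2+\gamma(1-\gamma)=\gamma$. If $(i,j)\notin\Gamma$, then $U(a_i,b_j)=-\gamma^2-\gamma(1-\gamma)=-\gamma$. If $(i,j)\in\Gamma$, then (1) gives

$$U(a_i,b_j)=(1-2\gamma)(1-\gamma)-\gamma^2=(1-\gamma)^2-\gamma=\gamma .\qquad\square$$

### 3.2 The number of comparisons

Changing whether $(i,j)$ belongs to $\Gamma$ affects only the comparisons between a rollout of $a_i$ and a rollout of $b_j$. This lets us use the device of reversing one edge of a regular tournament (Dey 2017), even though rollouts can be reused.

**Theorem 5** *Let $K\ge3$, $1\le\kappa<K$, $0<\Delta\le\Delta^*$ and $m=\lfloor(K-1)/2\rfloor$. Then*
$$Q_\Delta(K,\kappa,\delta)\ge(1/2-\delta)\,m(m+1).$$

*Proof* First let $K=2m+1$. Take options $a_0,\dots,a_m$ and $b_1,\dots,b_m$ with $\Gamma=\{(i,j):j>i\}$, and call this the *base instance*. Option $a_i$ has score $i+(m-i)=m$, and $b_j$ has score $(j-1)+(m-j+1)=m$.

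There are $m(m+1)$ edges of the tournament $\gg$ between the two groups. Reversing such an edge $c\gg d$ gives $d$ score $m+1$ and $c$ score $m-1$. Every correct answer for the modified instance therefore contains $d$ and omits $c$.

In a regular tournament, as many edges enter a set $W$ as leave it. The number entering $W$ is thus

$$|W|(K-|W|)/2\le m(m+1)/2 .$$

So any fixed answer is correct for at most half of the modified instances.

Run the algorithm on all these instances with the same rollouts and random choices. A modified run agrees with the base run unless the latter compares the two options concerned. Let $Q$ be the expected number of comparisons in the base run. Summing the success probabilities over the modified instances gives

$$(1-\delta)\,m(m+1)\le Q+m(m+1)/2 .$$

For $K=2m+2$, add a point mass, placed below all other points if $\kappa=1$ and above them otherwise. Correct answers must still contain $d$ and omit $c$, so the same argument applies. □

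**Remark 6** Identifying the Smith set, the smallest nonempty set of options that beat all remaining ones, also takes $\Omega(K^2)$ comparisons for $\Delta\le\Delta^*$ and $\delta\le1/4$. Add options $a_{-1},\dots,a_{-k}$ to the base instance, each beaten by every $b_j$. A regular tournament is strongly connected, so the Smith set consists of the original options. Reversing any of the $km$ new edges between the groups changes this set. Each of these pairs must therefore be compared with probability at least $1-2\delta$. Now take $m=\lfloor K/4\rfloor$ and $k=K-2m-1$.

**Remark 7** Theorem 5 holds even if $\succ$ is Pareto dominance in seven unobserved criteria. By inspection, the base order is Pareto dominance in the following five, where $\infty$ stands for a large constant.

| | $p_i$ | $q_i$ | $r_i$ | $v_j$ | $w_j$ |
|---|---|---|---|---|---|
| $g_1$ | $i$ | $i+\frac12$ | $-\infty$ | $-\infty$ | $-\infty$ |
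| $g_2$ | $\infty$ | $i$ | $i+\frac12$ | $\infty$ | $\infty$ |
| $g_3$ | $\infty$ | $-\infty$ | $-\infty$ | $j$ | $j+\frac12$ |
| $g_4$ | $-i$ | $-\infty$ | $-\infty$ | $\infty$ | $-j+\frac12$ |
| $g_5$ | $\infty$ | $\infty$ | $-i-\frac12$ | $\infty$ | $-j$ |

A reversal adds one relation $x\succ y$ and deletes one relation $x'\succ y'$. The added relation violates a single criterion $g\in\{g_4,g_5\}$. Replace $g$ by two copies, one with $g(x)=\infty$ and one with $g(y)=-\infty$. For the deletion, add the indicator of the set consisting of $y'$ and all points above it in the modified order.

## 4 A nearly linear racing algorithm for large gaps

From now on, we fix a margin $\gamma>\gamma^*$. Sect. 4.1 proves a matrix inequality, through which equation (1) reappears. Sect. 4.2 turns it into a rule for inferring preferences. Sect. 4.3 describes the algorithm, and Sect. 4.4 analyzes it.

### 4.1 An inequality for integer matrices

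For an $n\times n$ matrix $f$, let $V(f)$ be its average entry, and define

$$P_f(t,t')=\max\Big\{0,\ \max_s\,(f_{ts}+f_{t's})\Big\},\qquad R(f)=\frac1{n^2}\sum_{t,t'}P_f(t,t').$$

The sum runs over all ordered pairs of rows, including those with $t=t'$.

**Lemma 8** *If $f$ has entries in $\{-2,-1,0,1,2\}$ and $V(f)\ge1/2$, then*
$$\max\{R(f),R(f^\top)\}\ge2\sqrt{V(f)} .$$

*Proof* Call a row *active* if it has a positive entry. We first eliminate cancellations between rows.

Suppose that $t$ is active and $P_f(t,t')=0$, so that $t'\ne t$. Replace these two rows by the rows with entries

$$\lfloor(f_{ts}+f_{t's})/2\rfloor\quad\text{and}\quad\lceil(f_{ts}+f_{t's})/2\rceil .$$

This preserves $V(f)$ and the range of the entries. Both new rows are nonpositive. Hence $R(f^\top)$ does not increase, and the terms of $R(f)$ involving only $t$ and $t'$ become zero.

For a third row $t''$, let $\sigma=P_f(t,t'')+P_f(t',t'')$ before the replacement. Then $f_{t''s}+(f_{ts}+f_{t's})/2\le\sigma/2$ for every $s$. Since $f_{t''s}$ is an integer, the two terms afterwards are at most $\lfloor\sigma/2\rfloor$ and $\lceil\sigma/2\rceil$. So $R(f)$ does not increase either.

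This operation and its analogue for columns reduce the number of positive entries. We may therefore assume that neither applies. In particular, $P_f(t,t')\ge1$ whenever $t$ or $t'$ is active.

For $k\in\{1,2\}$, let $E_k=\{(t,s):f_{ts}\ge k\}$, viewed as a bipartite graph between rows and columns. Let $c_k$ be the fraction of ordered pairs of rows with a common neighbor in $E_k$. Define $c'_k$ likewise for columns. Write $d_t$ and $d'_s$ for the degrees of row $t$ and column $s$ in $E_k$.

If $(t,s)\in E_k$, then at least $d'_s$ rows share a neighbor with $t$. Averaging over the neighbors of $t$ and summing over $t$ gives

$$\sum_{(t,s)\in E_k}d'_s/d_t\le n^2c_k .$$

Symmetrically, $\sum_{(t,s)\in E_k}d_t/d'_s\le n^2c'_k$. Since $x+1/x\ge2$ for $x>0$, it follows that $|E_k|\le n^2(c_k+c'_k)/2$. Consequently,

$$V(f)\le\frac{|E_1|+|E_2|}{n^2}\le\frac{(c_1+c_2)+(c'_1+c'_2)}2 .$$

After transposing if necessary, we have $c_1+c_2\ge V(f)\ge1/2$. As $c_1\ge c_2$, this gives $c_1\ge1/4$.

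Let $\varphi$ be the fraction of active rows, so that $c_1\le\varphi^2$. A pair of rows has $P_f\ge1$ if one of them is active, and $P_f\ge2k$ if they share a neighbor in $E_k$. Since $2x-x^2$ increases on $[0,1]$,

$$R(f)\ \ge\ (2\varphi-\varphi^2)+c_1+2c_2\ \ge\ 2(\sqrt{c_1}+c_2).$$

Finally, $(\sqrt{c_1}+c_2)^2\ge c_1+2\sqrt{c_1}\,c_2\ge c_1+c_2\ge V(f)$. □

### 4.2 Inferring a preference without comparisons

An *$n$-sample* of an option is a vector of $n$ independent rollouts. The *pattern* of two $n$-samples $\mathbf X,\mathbf Y$ is the matrix

$$M(\mathbf X,\mathbf Y)=\big(u(X_t,Y_s)\big)_{t,s\le n}.$$

Its average entry $\widehat U(\mathbf X,\mathbf Y)$ is, up to an affine change, the Mann–Whitney statistic used by PBR. We will use the entire law of the pattern. For independent $n$-samples of $a$ and $b$, denote this law by $\mu_n(a,b)$.

We need two lemmas, both proved in the Appendix. Here $I$ denotes mutual information in nats. The first lemma shows that $\widehat U$ remains accurate if the two samples share much less than $n^2$ nats.

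**Lemma 9** *Let $\mathbf X$ and $\mathbf Y$ be $n$-samples of $a$ and $b$ with an arbitrary joint law. Then*
$$\mathbb E\,\big|\widehat U(\mathbf X,\mathbf Y)-U(a,b)\big|\le\sqrt{\frac{2I(\mathbf X;\mathbf Y)}{n^2}+\frac{2\ln2}n}+\frac1{\sqrt n}.$$

The second shows that, at a suitable bounded size, a pattern carries that little information about either sample.

**Lemma 10** *For every $\eta\in(0,1)$, there is an integer $N(\eta)$ with the following property. For any two options of any instance, there is an integer $n\in[1/\eta,N(\eta)]$ such that independent $n$-samples $\mathbf X,\mathbf Y$ of these options and their pattern $M$ satisfy*
$$I(\mathbf X;M)\le\eta n^2\quad\text{and}\quad I(\mathbf Y;M)\le\eta n^2 .$$

Set $\xi=(\gamma-\gamma^*)/2$, $\ \eta=(\xi/24)^2$ and $N=N(\eta)$.

**Proposition 11** *In an instance with margin $\gamma>\gamma^*$, let $a,a',b,b'$ be distinct options with*
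$$b\gg a'\gg a\qquad\text{and}\qquad b\gg b'\gg a .$$
*If $\mu_N(a',b)$ and $\mu_N(a,b')$ are within total variation distance $1/4$, then $b\gg a$.*

*Proof* Suppose that $a\gg b$. Let $n$ be given by Lemma 10 for the pair $(a,b')$. A pattern of size $n$ is a corner of a pattern of size $N$, so $\mu_n(a,b')$ and $\mu_n(a',b)$ are also within distance $1/4$. Couple $M\sim\mu_n(a,b')$ and $M'\sim\mu_n(a',b)$ so that $\mathbf P(M\ne M')\le1/4$.

Given $(M,M')$, draw the following two pairs independently:

- $(\mathbf X,\mathbf Y')$ from the law of independent $n$-samples of $a$ and $b'$, conditioned on having pattern $M$;
- $(\mathbf X',\mathbf Y)$ from the law of independent $n$-samples of $a'$ and $b$, conditioned on having pattern $M'$.

Unconditionally, each of the four vectors is an $n$-sample of its option, and $\mathbf X$ is independent of $\mathbf Y'$. Moreover, $(\mathbf X,\mathbf Y')\to M\to(\mathbf X',\mathbf Y)$ is a Markov chain. By the data processing inequality, each of $I(\mathbf X;\mathbf X')$, $I(\mathbf X;\mathbf Y)$ and $I(\mathbf Y';\mathbf Y)$ is at most $\eta n^2$.

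Lemma 9 now bounds the expected error of each statistic in (3) below by $3\sqrt\eta=\xi/8$. By Markov's inequality, each error exceeds $\xi$ with probability at most $1/8$. Put $\gamma_1=\gamma-\xi>\gamma^*$. With probability at least $1-1/4-4/8>0$, we have $M=M'$ and

$$\widehat U(\mathbf X',\mathbf X)\ge\gamma_1,\quad \widehat U(\mathbf Y,\mathbf Y')\ge\gamma_1,\quad \widehat U(\mathbf X,\mathbf Y)\ge\gamma_1,\quad \widehat U(\mathbf X,\mathbf Y')\le-\gamma_1. \tag{3}$$

Fix such an outcome. Then $M_{ts}=u(X_t,Y'_s)=u(X'_t,Y_s)$ for all $t,s$. Define

$$f_{ts}=u(X_t,Y_s)-M_{ts}.$$

By (3), $V(f)\ge2\gamma_1>1/2$.

Applying (2) to $X'_{t'},X_t,Y_s$ gives $u(X_t,Y_s)-M_{t's}\le1-u(X'_{t'},X_t)$. Adding the same inequality with $t$ and $t'$ exchanged yields

$$f_{ts}+f_{t's}\le2-u(X'_{t'},X_t)-u(X'_t,X_{t'}).$$

The right-hand side is nonnegative and does not depend on $s$, so it bounds $P_f(t,t')$. Averaging and using (3), we get $R(f)\le2(1-\gamma_1)$.

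Applying (2) to $X_t,Y_s,Y'_{s'}$ gives $u(X_t,Y_s)-M_{ts'}\le1-u(Y_s,Y'_{s'})$. In the same way,

$$f_{ts}+f_{ts'}\le2-u(Y_s,Y'_{s'})-u(Y_{s'},Y'_s),$$

and so $R(f^\top)\le2(1-\gamma_1)$.

Lemma 8 now implies $2\gamma_1\le(1-\gamma_1)^2$. By (1), this contradicts $\gamma^*<\gamma_1\le1$. □

### 4.3 The racing algorithm

Let $D=3^{N^2}$ be the number of $N\times N$ matrices over $\{-1,0,1\}$, and put

$$L=(4D+1)^D,\qquad \ell=\lceil32D^2\ln(DK^2/\delta)\rceil .$$

At the start, the algorithm draws $\ell$ independent $N$-samples of each option. It draws no further rollouts.

To *probe* a pair of options, it computes the pattern of their $h$-th samples for each $h\le\ell$. This takes $\ell N^2$ comparisons. The sign of the average entry determines an estimated winner, with ties broken by index. We write $b\to a$ if the estimated winner is $b$. In that case, let $\widehat\mu$ be the empirical version of $\mu_N(a,b)$. The *color* of the edge $b\to a$ is the vector $(\lfloor4D\widehat\mu(M)\rfloor)_M$. There are at most $L$ colors, and $L$ does not depend on $K$.

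Suppose that the options in each of two disjoint sets $A$ and $B$ have already been arranged in a tournament. Let $E$ be a set of probed pairs between $A$ and $B$. For $a$ and $b$ in different sets, we say that $E$ *implies* $b\to a$ if there are $a'$ in the set of $a$ and $b'$ in the set of $b$ such that:

1. $a'\to a$ and $b\to b'$ in the two tournaments;
2. $b\to a'$ and $b'\to a$ are edges of $E$ with the same color.

Either of the two sets may contain $b$. Algorithm 1 is called on the set of all options, and we return the $\kappa$ options of largest out-degree in its output.

---

**Algorithm 1** Race$(O)$

1. **if** $|O|=1$ **then return** the tournament on one vertex
2. Split $O$ into sets $A$ and $B$ whose sizes differ by at most one
3. Orient the pairs within $A$ and within $B$ by Race$(A)$ and Race$(B)$
4. $G=\{\{a,b\}:a\in A,\ b\in B\}$ ▷ Undecided pairs
5. **while** $G\ne\emptyset$ **do**
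6. &emsp; Draw a uniformly random subset $E\subseteq G$ of size $\min\{|G|,\,4L|O|\}$
7. &emsp; Probe the pairs in $E$ and orient them accordingly
8. &emsp; Give each pair of $G\setminus E$ an orientation implied by $E$, if there is one
9. &emsp; Remove all oriented pairs from $G$
10. **return** the tournament on $O$

---

### 4.4 Analysis of the algorithm

**Theorem 12** *On every instance with margin $\gamma>\gamma^*$, Algorithm 1 returns the relation $\gg$ with probability at least $1-\delta$. It uses $K\ell N=O_\gamma(K\log(K/\delta))$ rollouts. Its expected number of probes is at most*
$$T=4LK(2\log_2K+1)\lceil\log_2K\rceil,$$
*so its expected number of comparisons is $O_\gamma(K\log^2K\log(K/\delta))$.*

*Proof* Once the rollouts are drawn, the result of probing any pair is fixed, whether or not that pair is ever probed. Call the rollouts *accurate* if, for every pair, each empirical pattern frequency is within $1/(8D)$ of its expectation. By Hoeffding's inequality and the union bound, this fails with probability at most $K^2D\exp(-\ell/(32D^2))\le\delta$.

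*Correctness.* Suppose that the rollouts are accurate. Each empirical law is then within $1/8$ of the true law in the $\ell_1$ norm. Every estimate of $U$ thus has error at most $1/8<\gamma$, so every probe returns the true winner.

Two empirical laws of the same color are within $\ell_1$ distance $1/4$. The corresponding true laws are within $\ell_1$ distance $1/2$, that is, within total variation distance $1/4$. If the tournaments on $A$ and $B$ are correct, Proposition 11 therefore shows that every implied edge is correct. Correctness follows by induction on $|O|$.

*Number of probes.* This part does not require accuracy. Fix the rollouts and a call with $|O|=k\ge2$, and condition on the tournaments returned for $A$ and $B$. Let $F$ be any set of pairs between $A$ and $B$, with the orientations and colors that probing would return. We claim that all but at most $2Lk$ edges $e\in F$ are implied by $F\setminus\{e\}$.

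Let $e=(b\to a)$ have color $\chi$, and consider the sets

$$\mathrm{Out}(b,\chi)=\{a':(b\to a')\in F\text{ has color }\chi\},$$
$$\mathrm{In}(a,\chi)=\{b':(b'\to a)\in F\text{ has color }\chi\}.$$

If $e$ is not implied, then $a$ beats every other member of $\mathrm{Out}(b,\chi)$, or $b$ loses to every other member of $\mathrm{In}(a,\chi)$. A tournament has at most one source and at most one sink. So the first case occurs at most once for each $(b,\chi)$, and the second at most once for each $(a,\chi)$. This proves the claim.

We now use the symmetrization argument of Kane et al. (2017). Suppose that $|G|>4Lk$. Draw $E$ as in line 6, and draw $e$ uniformly from $G\setminus E$. Given $F=E\cup\{e\}$, the pair $e$ is uniform in $F$. By the claim, it remains undecided with probability at most $2Lk/(4Lk+1)<1/2$. If instead $|G|\le4Lk$, the iteration empties $G$.

Each iteration thus at least halves $|G|$ in expectation. Initially $|G|\le k^2/4$, so the expected number of iterations is at most

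$$\sum_{r\ge0}\min\{1,\,2^{-r}k^2/4\}\le2\log_2k+1 .$$

Each iteration makes at most $4Lk$ probes. Probes occur on at most $\lceil\log_2K\rceil$ levels of the recursion, and the sizes $k$ on each level sum to at most $K$. This gives the bound $T$. □

This completes the proof of Theorem 2. The same threshold governs how many preference relations can occur at all.

**Corollary 13** *The number of tournaments on $K$ labeled options that arise from instances with gap $\Delta$ is at least $2^{\lfloor K^2/4\rfloor}$ if $\Delta\le\Delta^*$. It is at most $2^{O_\Delta(K\log^2K)}$ if $\Delta>\Delta^*$.*

*Proof* The lower bound is Proposition 4 with groups of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. For the upper bound, fix an instance and accurate rollouts for each tournament. By Markov's inequality and averaging, some fixing of the algorithm's random choices recovers at least half of these tournaments within $2T$ probes. A probe has at most $2L$ possible results. Hence there are at most $2(2L)^{2T}$ tournaments. □

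## 5 Related work

The setting, including the treatment of incomparability and the reuse of rollouts, is that of Busa-Fekete et al. (2014). Their analysis counts rollouts rather than comparisons.

Copeland selection has also been studied for dueling bandits, where each query returns a fresh outcome governed by an arbitrary preference matrix (Busa-Fekete et al. 2013; Zoghi et al. 2015). In that model, Bengs et al. (2023) prove a worst-case lower bound of order $K^2\Delta^{-2}\log(1/\delta)$. They obtain a nearly linear bound by assuming a form of stochastic transitivity among the options. For noiseless edge queries to a tournament, Dey (2017) proves quadratic lower bounds for the Copeland set and the Smith set, the former found independently by Goyal et al. (2017).

These lower bounds do not transfer automatically to racing. The preferences must come from a partial order, and reused rollouts can reveal information about unexamined pairs. Proposition 4 overcomes both obstacles up to the gap $\Delta^*$. Theorem 12 shows that no construction does so beyond it, and assumes no transitivity among the options.

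Daskalakis et al. (2011) sort a partial order of size $n$ and width $w$ with $O(n(w+\log n))$ comparisons. Our algorithm needs no bound on the width and does not recover the order on rollouts. For real-valued independent variables, bounds on the winning probabilities along a cycle go back to Trybuła (1961) and Usiskin (1964). Inequality (2) is the classical triangle condition for binary choice probabilities (Marschak 1960).

Several of our tools are borrowed. The scheme of querying a random subset and inferring the rest follows Kane et al. (2017). The rounding step in Lemma 8 is a case of discrete midpoint convexity (Murota 2003). Lemma 9 applies the method of Russo and Zou (2016) and Xu and Raginsky (2017). Lemma 10 is an entropy pigeonhole argument in the spirit of Tao (2006).

## 6 Conclusion and future work

For a known constant gap, the quadratic number of comparisons made by preference-based racing can be avoided in the worst case exactly when the gap exceeds $1-\sqrt3/2$. Above this value, a nearly linear number suffices, and no intermediate exponent occurs.

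We have not determined the exact logarithmic factors on either side. Also, our constant $C_\Delta$ is a tower of exponentials of height $O((\Delta-\Delta^*)^{-2})$, which comes from Lemma 10. It would be useful to know whether a polynomial dependence is possible.

Finally, Remark 7 shows that the threshold is the same for Pareto dominance in seven or more unobserved criteria. For total orders there is no threshold, since all rollouts can be sorted. The cases of two to six criteria remain open.

## 7 Appendix

### 7.1 U-statistics of dependent samples

*Proof of Lemma 9* Let $g(x)=\mathbb E_{Y\sim b}\,u(x,Y)$, and put

$$Z_t=\frac1n\sum_su(X_t,Y_s)-g(X_t).$$

Under the product of the laws of $X_t$ and $\mathbf Y$, Hoeffding's lemma gives $\mathbb E\,e^{\lambda|Z_t|}\le2e^{\lambda^2/(2n)}$ for every $\lambda>0$. The Donsker–Varadhan inequality states that $\mathbb E_\nu\psi\le\mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}e^\psi$ for bounded measurable $\psi$. Under the actual joint law, we therefore have

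$$\lambda\,\mathbb E|Z_t|\le I(X_t;\mathbf Y)+\ln2+\lambda^2/(2n).$$

Optimizing over $\lambda$ yields $\mathbb E|Z_t|\le\sqrt{2(I(X_t;\mathbf Y)+\ln2)/n}$.

The $X_t$ are independent, so $\sum_tI(X_t;\mathbf Y)\le I(\mathbf X;\mathbf Y)$. By Jensen's inequality, $\frac1n\sum_t\mathbb E|Z_t|$ is at most the first term of the asserted bound. Finally,

$$\widehat U(\mathbf X,\mathbf Y)=\frac1n\sum_tZ_t+\frac1n\sum_tg(X_t),$$

and the last average has mean $U(a,b)$ and variance at most $1/n$. This gives the second term. □

### 7.2 Choosing the size of the pattern

*Proof of Lemma 10* Let $n_0=\lceil1/\eta\rceil$. Let $n_{r+1}$ be the least positive multiple of $n_r$ such that

$$3^{n_r}\ln(n_{r+1}+1)\le\eta\,n_rn_{r+1}/2 .$$

Put $J=\lceil2\ln3/\eta\rceil$ and $N(\eta)=n_J$. For the two given options, let $M_n$ denote the pattern of independent $n$-samples. Writing $H$ for entropy, set $h(n)=H(M_n)/n^2\in[0,\ln3]$.

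Fix $r<J$, and write $n=n_r$ and $n'=n_{r+1}$. Let $M^\circ$ consist of the first $n$ rows of $M_{n'}$, and let $\mathbf X$ be the $n$-sample behind these rows. Given $\mathbf X$, the columns of $M^\circ$ are independent and identically distributed. Hence

$$H(M^\circ\mid\mathbf X)=\frac{n'}nH(M_n\mid\mathbf X).$$

Let $\tau$ record how often each of the $3^n$ possible columns occurs in $M^\circ$. Given $\tau$, all arrangements of the columns are equally likely, whatever the value of $\mathbf X$. Therefore

$$I(\mathbf X;M^\circ)=I(\mathbf X;\tau)\le H(\tau)\le3^n\ln(n'+1).$$

The matrix $M_{n'}$ consists of $n'/n$ blocks, each distributed as $M^\circ$. By subadditivity of entropy,

$$h(n')\le\frac{H(M^\circ)}{nn'}\le\frac{H(M_n\mid\mathbf X)}{n^2}+\frac\eta2=h(n)-\frac{I(\mathbf X;M_n)}{n^2}+\frac\eta2 .$$

Exchanging rows and columns gives the same bound with $\mathbf Y$ in place of $\mathbf X$.

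If the conclusion of the lemma failed for all of $n_0,\dots,n_{J-1}$, then $h$ would decrease by more than $\eta/2$ at each step. We would obtain $h(n_J)<\ln3-J\eta/2\le0$, which is impossible. □
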